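# Sharp Best-Response Volatility for KKM Covers in Every Symmetric Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Handina, Diao, Wierman and Mazumdar explain the difficulty of strategic decision-focused learning through a volatility bound: in bimatrix games satisfying a margin condition, a uniformly random strategy is often close to a tie between two best responses. We find the sharp law for ties of every order. We assume only that the response regions are closed and that every strategy over $N$ actions has a response in its own support. For every $k<N$ and every symmetric norm, the mass that must be trimmed from a uniformly random strategy to create a $(k+1)$-way tie is, in norm, stochastically no larger than the strategy's first $k$ coordinates. The imitation game attains equality for all parameters. In particular, the largest tie within total variation distance $\varepsilon$ stochastically dominates $1+\mathrm{Bin}(N-1,\varepsilon)$, and this cannot be improved. The regions need not be convex, so the law also applies to the state space of a security game under any continuous patrol policy that obeys a coverage cap.

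## 1 Introduction

In strategic decision-focused learning (SDFL), a leader commits to a strategy computed from a prediction, and a follower responds knowing the true state [1]. Where the follower is indifferent, the leader's utility can jump, and gradients computed for a fixed response become unreliable. It therefore matters how common such ties are.

Theorem 3.7 of [1] gives a first answer. Consider an $N\times N$ bimatrix game in which each follower action $b$ is a best response somewhere, but only to strategies with $\alpha_b\ge 2\delta$. For $\delta=c/N$ and $c\le 1/2$, a uniformly random strategy is within Euclidean distance $\delta$ of a second response region with probability at least

$$1-(1-\sqrt2\,\delta)^{N-1}.\tag{1}$$

This bound concerns two responses, one norm, and radii smaller than the margin. It leaves open whether a learner typically faces one nearby alternative or many. We ask:

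> *How many responses must be tied near a typical strategy, and which games keep these ties farthest away?*

**Our contributions.** All results use the uniform distribution on the simplex and the support condition of Assumption 2.1.

**(C1) A sharp law for all ties.** We bound the distribution of the cost of trimming a strategy to a $(k+1)$-way tie, in every symmetric norm and at every radius (Theorem 3.1). Symmetric norms are the class used to define accuracy metrics in [1]. The bound is an equality for a game that satisfies the hypotheses of (1) (Proposition 3.2).

**(C2) Optimal bounds for ordinary distances.** We determine the least possible probability of being near a $(k+1)$-way tie. The answer is exact in total variation, and asymptotically exact in $\ell_p$ for $p>1$, fixed $k$ and radius $c/N$ (Theorem 3.3). As $N\to\infty$ and then $c\to\infty$, about $c^2/2$ responses are tied somewhere within Euclidean distance $c/N$, and no more can be guaranteed.

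**(C3) Consequences for SDFL.** When tied responses have separated utilities, we obtain the optimal lower bound on the expected utility gap nearby (Corollary 4.1). For security games with fixed total value, no continuous patrol policy obeying a coverage cap escapes the law in state space (Corollary 4.2).

### 1.1 Related work

The closest results are (1) and the work of Mirzakhani and Vondrák [2] from which it is derived. They minimize the area where two parts of a partition of the simplex meet, by shrinking the parts and translating them into a smaller simplex. That argument needs the shrunken parts to be disjoint, which fails when only higher-order ties are removed. In their Section 7 they ask about the volume of the set where at least $j$ parts meet. We study neighborhoods of that set at finite radius. Our extremal examples are their Voronoi partition and an approximation of their first-choice labeling. Subsequent work [4, 5] counts cells with at least two labels in regular triangulations.

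**Quantitative covering theorems.** The Knaster–Kuratowski–Mazurkiewicz (KKM) lemma [3] gives one point where all regions meet. Its neighborhood variants on the cube [6] give one point near many regions. Our statement concerns a random point. In this it resembles Gromov's waist inequality [7], which compares neighborhoods of a fiber with those of a linear subspace.

**Techniques.** Trimming to create ties is familiar from cake cutting [8]. Our proof combines a dimension count with the standard Čech–de Rham zigzag [10], applied here to a Koszul complex. It also uses the classical relation between products of elementary symmetric polynomials and the dominance order [11].

## 2 Problem Formulation

Let $N\ge2$ and $1\le k\le N-1$. Write $\Delta$ for the probability simplex in $\mathbb R^N$, and $|v|$ for the sum of the entries of a nonnegative vector. Probabilities refer to $\alpha\sim\mathrm{Unif}(\Delta)$, and

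$$\alpha_{\le k}=(\alpha_1,\dots,\alpha_k,0,\dots,0).$$

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates.

### 2.1 Response Regions and Ties

Let $R_b\subseteq\Delta$ be the set of strategies to which $b\in[N]$ is a response.

**Assumption 2.1 (KKM cover).** The sets $R_1,\dots,R_N$ are closed, and every $\alpha\in\Delta$ lies in some $R_b$ with $\alpha_b>0$.

The hypotheses of (1) imply this assumption. It requires neither a margin nor convexity, and the responses may come from any solution concept.

**Definition 2.2 (Ties and trimming cost).** Let $\Sigma_k$ be the set of points lying in at least $k+1$ regions. It is compact, and nonempty by the KKM lemma. Put $C_k=\{t\alpha':0\le t\le1,\ \alpha'\in\Sigma_k\}$. The *trimming cost* of $\alpha$ in a norm $\|\cdot\|$ is

$$\rho_k(\alpha)=\min\{\|v\|:\ v\ge0,\ \alpha-v\in C_k\}.$$

Thus we remove mass $v$ from $\alpha$ so that the remainder is a multiple of a strategy with $k+1$ tied responses.

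### 2.2 Stackelberg Instantiation

In a bimatrix Stackelberg game, $R_b$ is the set of commitments to which $b$ is a best response under the true state. A strategy is *$\delta$-regional* in the sense of [1] if its Euclidean $\delta$-ball meets at least two regions.

**Illustrative example.** For $0<\gamma\le1$, let $G_\gamma$ be a game in which the follower earns $\gamma^b\alpha_b$ from action $b$. Each $G_\gamma$ satisfies Assumption 2.1. The game $G_1$ is an *imitation game* [9]: the follower chooses a largest coordinate of $\alpha$. Since $\alpha_b\ge1/N$ on $R_b$, it satisfies the hypotheses of (1). As $\gamma\to0$, the follower comes to prefer the first action in the leader's support.

## 3 Limits of Best-Response Volatility

Our main result says that creating a $(k+1)$-way tie is never more costly, in distribution, than deleting $k$ fixed coordinates.

**Theorem 3.1.** *Under Assumption 2.1, for every symmetric norm, every $1\le k\le N-1$ and every $\delta\ge0$,*

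$$\mathbb P\big(\rho_k(\alpha)\le\delta\big)\ \ge\ \mathbb P\big(\|\alpha_{\le k}\|\le\delta\big).$$

The proof works on a fine lattice, with $k$ commuting operators dual to multiplication by the elementary symmetric polynomials $e_1,\dots,e_k$. We show that a nonzero function annihilated by all of them must be nonzero somewhere near $C_k$. From this we build a large space of functions that are determined by their values at points of small trimming cost. The dimension of that space bounds the number of such points from below. The monomials of $e_j$ spread their mass over $j$ distinct coordinates, which is why one argument handles all symmetric norms.

**Proposition 3.2.** *For the imitation game $G_1$, Theorem 3.1 holds with equality for every $N$, $k$, $\delta$ and symmetric norm.*

We next allow arbitrary perturbations within the simplex. Let $d_{\rm TV}$ be half the $\ell_1$ distance and $d_p$ the $\ell_p$ distance. Let $X_1,X_2,\dots$ be independent exponential variables of mean one.

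**Theorem 3.3.** *Take the following infima over all covers satisfying Assumption 2.1.*

*(i) For every $N$, $k$ and $\varepsilon\in[0,1]$,*

$$\inf\ \mathbb P\big(d_{\rm TV}(\alpha,\Sigma_k)\le\varepsilon\big)=\mathbb P\big(\mathrm{Bin}(N-1,\varepsilon)\ge k\big).$$

*(ii) For fixed $k\ge1$, $c>0$ and $1<p\le\infty$, as $N\to\infty$,*

$$\inf\ \mathbb P\big(d_p(\alpha,\Sigma_k)\le c/N\big)\ \longrightarrow\ \mathbb P\big(\|(X_1,\dots,X_k)\|_p\le c\big).$$

*Both statements remain true if the infimum is restricted to bimatrix games. They also remain true if the event is weakened to "the ball around $\alpha$ meets at least $k+1$ regions."*

At radius $c/N$, the optimal limiting probabilities are as follows.

| Distance | Probability of a nearby $(k+1)$-way tie |
|---|---|
| Total variation | $\mathbb P(\mathrm{Poisson}(c)\ge k)$ |
| Euclidean | $\mathbb P(X_1^2+\dots+X_k^2\le c^2)$ |
| $\ell_\infty$ | $(1-e^{-c})^k$ |

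Since $\mathbb EX_i^2=2$, the law of large numbers places the Euclidean threshold at $k\sim c^2/2$ as $c\to\infty$.

**Remark 3.4.** The bound (1) cannot be raised under its own hypotheses, because the Voronoi computation in [2, Section 6] shows that $G_1$ attains it. Theorem 3.3 shows what the margin contributes. Without it, the best limiting bound for $\delta$-regional strategies falls from $1-e^{-\sqrt2c}$ to exactly $1-e^{-c}$.

## 4 Consequences in Strategic Settings

### 4.1 From Ties to Utilities

Remark 3.8 of [1] notes that (1) does not address utilities. Knowing the law for every $k$ gives an optimal statement about them.

Let $U(\alpha,b)$ be the leader's utility, continuous in $\alpha$. Define

$$\mathrm{Gap}_\varepsilon(\alpha)=\max\big\{|U(\alpha',b)-U(\alpha',b')|:\ d_{\rm TV}(\alpha,\alpha')\le\varepsilon,\ \alpha'\in R_b\cap R_{b'}\big\},$$

where $b=b'$ is allowed.

**Corollary 4.1.** *Suppose Assumption 2.1 holds and $|U(\alpha',b)-U(\alpha',b')|\ge\kappa$ whenever $b\ne b'$ and $\alpha'\in R_b\cap R_{b'}$. Then, for $\varepsilon\in[0,1]$,*

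$$\mathbb E\,\mathrm{Gap}_\varepsilon(\alpha)\ge\kappa(N-1)\varepsilon.$$

*Bimatrix games satisfying these hypotheses come arbitrarily close to equality.*

If utilities lie in $[0,1]$, the existence of an $N$-way tie forces $\kappa\le1/(N-1)$. The expected gap that these hypotheses guarantee is then at most $\varepsilon$. So the guaranteed number of nearby responses grows with the dimension, while the guaranteed utility gap does not.

### 4.2 Security Games

In the security games of [1], an attack on cell $b$ earns its value $s_b\ge0$ if the cell is unguarded, and incurs a fixed penalty $P\ge0$ otherwise. For $N\ge3$ these games do not satisfy the hypotheses of (1). A most valuable cell is a best response to every pure patrol of another cell, so its region contains several vertices of $\Delta$.

The support condition does hold in *state space*, because an undeterred attacker has no reason to choose an empty cell. Allow real cell values with fixed total $W>P$, and write $s=Wy$ with $y\in\Delta$. Let $g(y)\in\Delta$ be the patrol strategy deployed in state $y$. The map $g$ may comprise features, a trained predictor and a decision layer. The attacker's utility at cell $b$ is

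$$Wy_b\,(1-g_b(y))-P\,g_b(y).\tag{2}$$

Let $R_b$ be the set of states in which $b$ maximizes (2). These sets need not be convex.

**Corollary 4.2.** *If $g$ is continuous and $g_b(y)\le1-P/W$ for all $b$ and $y$, these regions satisfy Assumption 2.1. Hence Theorem 3.1 and the lower bounds of Theorem 3.3 hold for a uniformly random state. If $1/N\le1-P/W$, the constant uniform patrol is such a policy and attains equality in Theorem 3.1.*

Within this class, no training method makes the attacker's ties harder to reach by trimming than a policy that ignores the data.

## 5 Conclusion

Under the support condition, the imitation game keeps ties of every order as far away as possible, as measured by trimming in any symmetric norm. This gives optimal volatility bounds without convexity or a margin. It would be useful to have comparable laws for the distributions of strategies that training actually produces.

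# Appendix

## Limitations

Like (1), our results concern worst-case perturbations of a uniformly random point. They are not regret bounds for a learning algorithm. Theorem 3.1 remains sharp under the margin condition of [1], but the optimality in Theorem 3.3 and Corollary 4.1 is over games with no prescribed margin. For $k\ge2$, we do not determine the best bound for ordinary Euclidean distance under that condition.

## A Proofs of Theoretical Results

Write $\mathbb N=\{0,1,\dots\}$, and let $\mathbf 1_I$ be the indicator vector of $I\subseteq[N]$. Let $e_j=\sum_{|I|=j}\prod_{i\in I}x_i$ in the ring $S=\mathbb R[x_1,\dots,x_N]$. We use three classical facts.

**(F1) Ky Fan dominance** [12, Ch. IV]. Let $v,v'\ge0$. Suppose that for every $i$, the sum of the $i$ largest entries of $v$ is at most that of $v'$. Then $\|v\|\le\|v'\|$ in every symmetric norm. In particular, symmetric norms are monotone on nonnegative vectors.

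**(F2) Freeness** [13]. The polynomials $e_1,\dots,e_N$ are algebraically independent, and $S$ is a free module over $\mathbb R[e_1,\dots,e_N]$ with a homogeneous basis. Hence $S$ is also free over $\mathbb R[e_1,\dots,e_k]$ with a homogeneous basis.

**(F3) Exponential spacings** [14]. Sort $X_1,\dots,X_m$ as $X_{(1)}\ge\dots\ge X_{(m)}$, and put $X_{(m+1)}=0$. The variables $j(X_{(j)}-X_{(j+1)})$, $j\le m$, are independent exponentials of mean one. Their sum is $X_1+\dots+X_m$.

For $w\in\mathbb R_+^k$ and $z\in\mathbb R_+^N$, define

$$\lambda(w)=\sum_{j=1}^k w_j\mathbf 1_{[j]},\qquad L(z)=\lambda(z_1,z_2/2,\dots,z_k/k).$$

Represent $\alpha$ as $X/|X|$, where $X=(X_1,\dots,X_N)$. Replacing the first $k$ entries of $X$ by their spacings from (F3) gives another uniform point $z\in\Delta$. The vector $L(z)$ is the decreasing rearrangement of $\alpha_{\le k}$. Therefore

$$\|L(\alpha)\|\ \text{ and }\ \|\alpha_{\le k}\|\ \text{ have the same law.}\tag{3}$$

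**Restatement of Theorem 3.1.** *Under Assumption 2.1, $\mathbb P(\rho_k(\alpha)\le\delta)\ge\mathbb P(\|\alpha_{\le k}\|\le\delta)$ for every symmetric norm, $1\le k<N$ and $\delta\ge0$.*

*Proof.* **Step 1: Labels and marked points.** For $u\in\mathbb N^N$ with $|u|>kN$, define $u^\circ$ by $u^\circ_i=\max(u_i-k,0)$. This vector is nonzero. By Assumption 2.1, we can choose a label $\ell(u)=b$ with $u^\circ/|u^\circ|\in R_b$ and $u^\circ_b>0$. Thus

$$u_{\ell(u)}\ge k+1\qquad\text{whenever }|u|>kN.\tag{4}$$

Label the remaining points arbitrarily.

A *path* is a sequence $u^0,\dots,u^p$ in $\mathbb N^N$ in which each difference $u^{i-1}-u^i$ has the form $\mathbf 1_I$ with $1\le|I|\le k$. Call $u$ *marked* if either

- $|u|\le kN+k^2$, or
- some path $u=u^0,\dots,u^k$ carries $k+1$ distinct labels.

**Step 2: Lattice operators.** Let $\mathcal F$ be the space of finitely supported real functions on $\mathbb N^N$. For $1\le j\le k$, define commuting operators

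$$(E_jf)(u)=\sum_{|I|=j}f(u+\mathbf 1_I).$$

Let $\mathcal F(J,r)$ be the subspace of functions supported on $\{u:u_b\ge r\text{ for all }b\in J\}$.

**Claim A.1.** *Let $1\le|J|\le k$ and $r\in\mathbb N$. Every $E_j$ maps $\mathcal F(J,r+1)$ into $\mathcal F(J,r)$, and $E_{|J|}$ does so bijectively.*

*Proof.* Write $[u]$ for the indicator function of the point $u$. Then $E_j[u]=\sum_I[u-\mathbf 1_I]$, summed over the $j$-element subsets of the support of $u$. This proves the first assertion.

Now let $j=|J|$. The map $u\mapsto u-\mathbf 1_J$ is a bijection between the two support sets, and it preserves $\sum_{i\notin J}u_i$. Every term with $I\ne J$ strictly decreases this sum. So for each fixed value of $|u|$, the matrix of $E_j$ is finite and triangular, with ones on the diagonal. ∎

Let $\xi_1,\dots,\xi_k$ be a basis of $\mathbb R^k$. On $\mathcal F\otimes\bigwedge\mathbb R^k$, define

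$$d(f\otimes\xi)=\sum_{j=1}^kE_jf\otimes(\xi_j\wedge\xi).$$

Let $\iota_j$ be contraction with the $j$-th dual basis vector. Then $d^2=0$, each $E_j$ commutes with $d$, and $d\iota_j+\iota_jd=E_j$. Put

$$K_J^p=\mathcal F(J,k+1-p)\otimes\textstyle\bigwedge^p\mathbb R^k\quad(0\le p\le k),\qquad K_J^{-1}=0.$$

**Claim A.2.** *Let $1\le|J|\le k$ and $0\le p\le k$. If $\omega\in K_J^p$ and $d\omega=0$, then $\omega=d\eta$ for some $\eta\in K_J^{p-1}$.*

*Proof.* Let $j=|J|$. By Claim A.1 there is $\eta\in K_J^{p-1}$ with $E_j\eta=\iota_j\omega$; when $p=0$, take $\eta=0$. Then

$$E_j(d\eta-\omega)=d\iota_j\omega-E_j\omega=-\iota_jd\omega=0.$$

The coefficients of $d\eta-\omega$ lie in $\mathcal F(J,k+1-p)\subseteq\mathcal F(J,1)$, where $E_j$ is injective. Hence $d\eta=\omega$. ∎

**Step 3: Solutions are determined by the marked points.**

**Claim A.3.** *If $f\in\mathcal F$ satisfies $E_1f=\dots=E_kf=0$ and vanishes at every marked point, then $f=0$.*

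*Proof.* Let $\pi_b$ be multiplication by the indicator of $\{u:\ell(u)=b\}$, so that $\sum_b\pi_b$ is the identity. For $0\le p\le k$, define a family $\omega^{(p)}$, alternating in its indices $b_0,\dots,b_p\in[N]$, by

$$\omega_{b_0\dots b_p}=\sum_\sigma\operatorname{sgn}(\sigma)\;\pi_{b_{\sigma(p)}}\,d\,\pi_{b_{\sigma(p-1)}}\,d\cdots d\,\pi_{b_{\sigma(0)}}f.$$

Here $\sigma$ ranges over the permutations of $\{0,\dots,p\}$. Let $\partial$ denote summation over the last index of a family. It commutes with $d$, and $\partial^2=0$ on alternating families. We record three properties.

*(a) We have $\partial\omega^{(0)}=f$, and $\partial\omega^{(p)}=d\omega^{(p-1)}$ for $p\ge1$.* Summing over $b_p$ replaces the factor $\pi_{b_p}$ by the identity. This gives the first equation. For $p\ge1$, a term in which this factor is rightmost vanishes because $df=0$. A term in which it is interior vanishes because $d^2=0$. The terms in which it is leftmost sum to $d\omega_{b_0\dots b_{p-1}}$.

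*(b) We have $\omega_{b_0\dots b_p}\in K^p_{\{b_0,\dots,b_p\}}$.* Any point in its support is the end of a path $u^0,\dots,u^p$ that has $f(u^0)\ne0$ and carries the labels $b_0,\dots,b_p$ in some order. Since $u^0$ is unmarked, every point of the path has $|u^i|>kN$. By (4), for each of these labels $b$, coordinate $b$ is at least $k+1$ somewhere on the path. Each step lowers it by at most one, so $u^p_b\ge k+1-p$.

*(c) We have $\omega^{(k)}=0$.* Entries with a repeated index vanish by alternation. For distinct indices, a path as in (b) would make $u^0$ marked.

We now construct alternating families $\eta^{(p)}$, with $\eta_{b_0\dots b_p}\in K^{p-1}_{\{b_0,\dots,b_p\}}$, such that

$$\omega^{(p)}=d\eta^{(p)}+\partial\eta^{(p+1)}\qquad(0\le p\le k).\tag{5}$$

By (c), we may start with $\eta^{(k)}=\eta^{(k+1)}=0$. Suppose $p<k$ and (5) holds at $p+1$. By (a),

$$d\big(\omega^{(p)}-\partial\eta^{(p+1)}\big)=\partial\big(\omega^{(p+1)}-d\eta^{(p+1)}\big)=\partial^2\eta^{(p+2)}=0.$$

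For $J=\{b_0<\dots<b_p\}$, the corresponding entry of $\omega^{(p)}-\partial\eta^{(p+1)}$ lies in $K^p_J$. This follows from (b) and the inclusions $K^p_{J\cup\{b\}}\subseteq K^p_J$. Since $|J|=p+1\le k$, Claim A.2 supplies $\eta_{b_0\dots b_p}$. Extending by alternation gives (5) at $p$.

Finally, $\eta^{(0)}=0$ because $K_J^{-1}=0$. Hence $f=\partial\omega^{(0)}=\partial^2\eta^{(1)}=0$. ∎

**Step 4: A dimension count.** Fix an integer $n\ge1$ and put

$$M_n=\{z\in\mathbb N^N:|z|=n\},\qquad \mathcal W=\{w\in\mathbb N^k:\|\lambda(w)\|\le\delta n\},$$

$$A_n=\{u+v\in M_n:\ u\text{ marked},\ v\in\mathbb N^N,\ \|v\|\le\delta n\}.$$

By (F1), $\mathcal W$ is closed under decreasing coordinates. Write $E^w=\prod_jE_j^{w_j}$ and $e^w=\prod_je_j^{w_j}$. Let $V$ be the space of functions $f$ supported on $M_n$ such that $E^wf=0$ for all $w\notin\mathcal W$.

*We first show that $|A_n|\ge\dim V$.* Let $f\in V$ be nonzero. Each $E_j$ lowers the value of $|u|$ on the support, so there is a coordinatewise maximal $w$ with $E^wf\ne0$. Then $w\in\mathcal W$, and every $E_j$ annihilates $E^wf$. By Claim A.3, $(E^wf)(u)\ne0$ at some marked $u$.

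It follows that $f(u+v)\ne0$ for some $v$ that is a sum of indicator vectors, with $w_j$ sets of size $j$ for each $j$. Any $i$ entries of $v$ sum to at most

$$\sum_jw_j\min(i,j),$$

which is the sum of the $i$ largest entries of $\lambda(w)$. By (F1), $\|v\|\le\|\lambda(w)\|\le\delta n$, so $u+v\in A_n$. Thus restriction to $A_n$ is injective on $V$.

*We next compute $\dim V$.* Under the pairing $\langle f,x^u\rangle=f(u)$, the operator $E_j$ is adjoint to multiplication by $e_j$. Hence $V$ is dual to the degree-$n$ part of $S/\mathcal I$, where $\mathcal I$ is the ideal generated by $\{e^w:w\notin\mathcal W\}$.

Let $\{m_i\}$ be a homogeneous basis of $S$ over $\mathbb R[e_1,\dots,e_k]$, as in (F2). The products $e^wm_i$ form a vector space basis of $S$. Comparing generating functions by degree gives

$$\sum_it^{\deg m_i}=\frac{\prod_{j=1}^k(1-t^j)}{(1-t)^N}.$$

The complement of $\mathcal W$ is closed under increasing coordinates, so $\mathcal I$ is spanned by the $e^wm_i$ with $w\notin\mathcal W$. Therefore $\dim V$ is the coefficient of $t^n$ in

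$$\Big(\sum_{w\in\mathcal W}t^{\sum_jjw_j}\Big)\,\frac{\prod_{j=1}^k(1+t+\dots+t^{j-1})}{(1-t)^{N-k}}.$$

Writing $z_j=jw_j+r_j$ with $0\le r_j<j$ for $j\le k$, we see that this coefficient counts the $z\in M_n$ with $(\lfloor z_j/j\rfloor)_{j\le k}\in\mathcal W$. By monotonicity of the norm,

$$|A_n|\ \ge\ \#\{z\in M_n:\|L(z/n)\|\le\delta\}.\tag{6}$$

**Step 5: Passing to the limit.** Let

$$A=\{\rho_k\le\delta\}=\Delta\cap\big(C_k+\{v\ge0:\|v\|\le\delta\}\big),$$

which is compact. We claim that every limit of points of $A_n/n$, along any sequence $n\to\infty$, lies in $A$.

Write these points as $(u_n+v_n)/n$, as in the definition of $A_n$. Pass to a subsequence on which $u_n/n\to x$ and $v_n/n\to v$. Then $v\ge0$ and $\|v\|\le\delta$, so it suffices to show $x\in C_k$. This is clear if $x=0$.

Otherwise $|u_n|\to\infty$, so eventually $u_n$ begins a path with $k+1$ distinct labels. Pass to a further subsequence on which these labels are fixed. For each point $u$ of the path, $u^\circ$ differs from $u_n$ by a bounded vector, so $u^\circ/|u^\circ|\to x/|x|$. Since the regions are closed, $x/|x|\in\Sigma_k$. This proves the claim.

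By compactness, for each $\tau>0$ the set $A_n/n$ eventually lies in the closed $\tau$-neighborhood $A^\tau$ of $A$. The uniform measures on $M_n/n$ converge weakly to the uniform measure on $\Delta$. The portmanteau theorem and (6) give

$$\mathbb P(A^\tau)\ \ge\ \limsup_n\frac{|A_n|}{|M_n|}\ \ge\ \mathbb P(\|L(\alpha)\|<\delta).$$

Let $\tau\to0$ and apply (3) to get $\mathbb P(A)\ge\mathbb P(\|\alpha_{\le k}\|<\delta)$. Since $k<N$, the vector $(\alpha_1,\dots,\alpha_k)$ has a density, so $\mathbb P(\|\alpha_{\le k}\|=\delta)=0$. The theorem follows. ∎

**Restatement of Proposition 3.2.** *In $G_1$, the variables $\rho_k(\alpha)$ and $\|\alpha_{\le k}\|$ have the same law for every symmetric norm.*

*Proof.* Sort the coordinates as $\alpha_{(1)}\ge\dots\ge\alpha_{(N)}$, and put $\alpha_{(N+1)}=0$. If $v\ge0$ and $\alpha-v\in C_k$, then $\alpha-v$ attains its maximum at $k+1$ or more coordinates. That maximum is therefore at most $\alpha_{(k+1)}$, and so

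$$v_i\ge\max(\alpha_i-\alpha_{(k+1)},0)\qquad\text{for all }i.$$

Equality in every coordinate is feasible, and is optimal by monotonicity. The decreasing rearrangement of this optimal vector is $L(z)$, where $z_j=j(\alpha_{(j)}-\alpha_{(j+1)})$. By (F3) with $m=N$, the point $z$ is uniform on $\Delta$. Now apply (3). ∎

**Restatement of Theorem 3.3.** *Over covers satisfying Assumption 2.1, the infimum of the probability of a $(k+1)$-way tie within total variation distance $\varepsilon$ is $\mathbb P(\mathrm{Bin}(N-1,\varepsilon)\ge k)$. For fixed $k$, $c$ and $p>1$, the infimum at $\ell_p$ distance $c/N$ tends to $\mathbb P(\|(X_1,\dots,X_k)\|_p\le c)$. The same holds for bimatrix games, and for the event that the ball meets $k+1$ regions.*

*Proof.* It suffices to prove the lower bounds for ties in arbitrary covers, and the upper bounds for the weaker event in bimatrix games.

**Lower bounds.** If $v\ge0$ and $\alpha-v\in C_k$, then $\alpha=(1-t)\alpha'+v$ with $t=|v|$ and $\alpha'\in\Sigma_k$. Thus

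$$\alpha-\alpha'=v-t\alpha'.\tag{7}$$

In particular, $d_{\rm TV}(\alpha,\alpha')\le t$. Theorem 3.1 for the $\ell_1$ norm gives the lower bound $\mathbb P(\alpha_1+\dots+\alpha_k\le\varepsilon)$. This sum has the law of the $k$-th smallest of $N-1$ independent uniform variables on $[0,1]$. The bound therefore equals the binomial tail in (i).

For (ii), fix $0<c'<c$. Apply Theorem 3.1 with radius $c'/N$ to the symmetric norm $\max(\|v\|_p,\|v\|_1/k)$. This norm equals $\|v\|_p$ on vectors with at most $k$ nonzero entries. So with probability at least $\mathbb P(N\|\alpha_{\le k}\|_p\le c')$, we obtain (7) with $\|v\|_p\le c'/N$ and $t\le kc'/N$.

For $N>kc'$ we have $\alpha'\le\alpha/(1-t)$ coordinatewise, and hence

$$N\|\alpha-\alpha'\|_p\le c'+\frac{kc'\,\|\alpha\|_p}{1-kc'/N}.$$

As $N\to\infty$, we have $\|\alpha\|_p\le\|\alpha\|_\infty^{1-1/p}\to0$ in probability, and $N(\alpha_1,\dots,\alpha_k)\to(X_1,\dots,X_k)$ in law. Neither limit involves the cover. Letting $c'\uparrow c$ gives the lower bound in (ii).

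**Upper bounds.** In $G_\gamma$, a point $\alpha'\in R_b$ satisfies $\alpha'_j\le\gamma^{b-j}\le\gamma$ for all $j<b$. A ball that meets $k+1$ regions meets some $R_b$ with $b>k$. For the total variation ball of radius $\varepsilon$, meeting such a region forces

$$\alpha_1+\dots+\alpha_k\le\varepsilon+k\gamma.\tag{8}$$

For the $\ell_p$ ball of radius $c/N$, it forces $\|\alpha_{\le k}\|_p\le c/N+k\gamma$. Let $\gamma\to0$ with $N$ fixed. This proves (i), and then letting $N\to\infty$ proves (ii). ∎

**Restatement of Corollary 4.1.** *Under Assumption 2.1, if distinct tied responses differ in leader utility by at least $\kappa$, then $\mathbb E\,\mathrm{Gap}_\varepsilon\ge\kappa(N-1)\varepsilon$, and this is optimal.*

*Proof.* The utilities at a $(k+1)$-way tie span an interval of length at least $k\kappa$. By Theorem 3.3(i),

$$\mathbb E\,\mathrm{Gap}_\varepsilon\ \ge\ \kappa\sum_{k=1}^{N-1}\mathbb P\big(d_{\rm TV}(\alpha,\Sigma_k)\le\varepsilon\big)\ \ge\ \kappa\,\mathbb E\,\mathrm{Bin}(N-1,\varepsilon)=\kappa(N-1)\varepsilon.$$

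For optimality, take $G_\gamma$ with $U(\alpha,b)=-\kappa b$. Then $\mathrm{Gap}_\varepsilon\le\kappa(b_{\max}-1)$, where $b_{\max}$ is the largest index of a region meeting the ball. By (8),

$$\mathbb E\,\mathrm{Gap}_\varepsilon\le\kappa\sum_{k=1}^{N-1}\mathbb P(\alpha_1+\dots+\alpha_k\le\varepsilon+k\gamma).$$

The right side tends to $\kappa(N-1)\varepsilon$ as $\gamma\to0$. ∎

**Restatement of Corollary 4.2.** *For a continuous policy with $g_b\le1-P/W$, the state-space regions defined by (2) satisfy Assumption 2.1. The uniform patrol, when it obeys this cap, attains equality in Theorem 3.1.*

*Proof.* The regions are closed by continuity. Fix $y$ and sum (2) over the cells with $y_b>0$. By the cap, the sum is at least

$$P\sum_by_b-P\sum_bg_b(y)=0.$$

So some cell with $y_b>0$ gives the attacker nonnegative utility. Every cell with $y_b=0$ gives nonpositive utility. Hence some maximizer of (2) has $y_b>0$, as required.

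For the uniform patrol, (2) equals $W(1-1/N)\,y_b-P/N$. The regions are then those of $G_1$, and Proposition 3.2 applies. ∎
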